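# SHARP RANK BOUNDS FOR PRIVACY-PRECONDITIONED REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Privacy preconditioning learns a rank-$k$ representation from public tasks and freezes it before differentially private adaptation. We ask how large $k$ must be when the tasks share no low-dimensional subspace. We score a representation by the fraction it retains of the best improvement over zero-shot prediction that any private algorithm can achieve. Without privacy, this fraction can be $k/d$ in dimension $d$. Under privacy, the dimension disappears. For linear regression with Gaussian tasks, $n$ records, Gaussian privacy parameter $\mu\le1$, and signal-to-noise ratio at most $\theta\le1$, the worst case over all feature distributions and task covariances is $\Theta(\min\{1,k/K\})$, where $K=n\mu(\mu+\sqrt\theta)$. For $k\ge K$, a constant fraction is retained by $L_1$ principal components that depend on neither $n$ nor $\mu$. As $\theta$ and $K$ tend to zero, the worst-case fraction converges to the rank-$k$ positive semidefinite Grothendieck ratio: $2/\pi$ for one feature and $\pi/4$ for two. For weak signals, we also determine the rate at which it approaches one. In contrast, objectives that depend only on second moments and the feature support, including average-squared and maximum projected-norm penalties, can retain an arbitrarily small fraction.

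## 1 INTRODUCTION

Freezing a public representation restricts what a later private learner can predict. This restriction is usually justified by assuming that all tasks lie in a common low-dimensional subspace. Anonymous (2026) makes that assumption in analyzing *privacy preconditioning*, which chooses the representation with the private stage in mind. Two of that paper's experiments, however, point beyond it. Its main synthetic gain comes from fitting five directions to tasks that span six. On its school benchmark, one direction outperforms five at most privacy budgets.

These observations suggest a question that needs no shared subspace: *does privacy by itself limit the number of features worth keeping, and which features are they?* We answer it by comparing the best frozen representation with the best unrestricted private algorithm on the same instance.

Let a task have coefficient $w\sim\mathcal N(0,\Pi)$, whitened features $x$, and labels $y=\langle w,x\rangle+\epsilon$ with standard Gaussian noise. Then

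$$\mathbb E[\operatorname{sgn}(y)\,w\mid x]=\sqrt{2/\pi}\;a(x),\qquad a(x):=\frac{\Pi x}{\sqrt{1+x^\top\Pi x}}.\tag{1}$$

The *update vector* $a(x)$ is the direction in which one record moves the posterior mean. Without privacy, one record improves prediction along a unit vector $u$ by $\mathbb E\langle u,a\rangle^2$, and these improvements add over orthogonal directions. A private learner must bound each record's influence. The relevant quantity becomes $\mathbb E|\langle u,a\rangle|$, and all directions draw on one privacy budget. A few well-chosen directions can then use that budget almost as well as the whole space.

**Contributions.** We determine the worst-case fraction of private gain retained at rank $k$, up to absolute constants, for every $n\ge2$ and all $\mu,\theta\le1$. The critical rank is $n\mu(\mu+\sqrt\theta)$, with no dependence on dimension or spectral decay and no logarithmic factors. Above it, the $L_1$ principal components of $a(x)$ are competitive with every private algorithm.

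For weak signals and strong privacy, we obtain the exact limiting constant at each rank and the optimal rate of convergence to full gain. We also identify the asymptotically optimal public objective, which maximizes an average unsquared projected norm.

Finally, we show that second moments and the feature support do not contain enough information to choose a good representation. This applies to the population versions of both penalties of Anonymous (2026), even when their coefficients are selected from a fixed grid by simulated private adaptation. Sections 5 and 6 state the results, and the appendices prove them.

## 2 RELATED WORK

**Public representations and private regression.** Anonymous (2026) bounds the risk of clipped, noisy gradient descent after training with an average-squared (*AvgSq*) or maximum (*Max*) projected-norm penalty. Thaker et al. (2024) study isotropic Gaussian features and tasks in a shared subspace, with a lower bound for two-stage algorithms. We allow full-rank task covariances and non-Gaussian features, and we compare against all private algorithms.

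Chen et al. (2025) showed that $L_1$ analogues of the covariance govern private regression. They treat unknown feature distributions and characterize minimax risk up to polynomial factors in $d$. Such factors are too coarse for the rank question. With a public feature distribution and Gaussian tasks, our comparisons are dimension-free.

**Dimension reduction under privacy.** Random projections give dimension-free additive risk bounds for generalized linear models (Arora et al., 2022). A sketch of dimension about $n^2\varepsilon^2$ preserves the worst-case error of private mean estimation (Chen et al., 2022). For locally private means, Asi et al. (2023) project and normalize at a multiplicative cost tending to one. Their users have different projections, so the output is not confined to one small subspace. Our guarantees are multiplicative on every instance, use a single subspace, and require rank only $O(n\mu)$.

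**Tools.** Greedy $L_1$ principal components appear in Kwak (2008), and McCoy & Tropp (2011) compute them approximately by semidefinite rounding. The ratio $2/\pi$ comes from the little Grothendieck inequality (Rietz, 1974; Nesterov, 1998). Its rank-$k$ form is due to Briët et al. (2010).

Our bound on arbitrary algorithms combines a fingerprinting identity (Bun et al., 2014; Cai et al., 2023) with the covariance-ellipsoid argument used for oblivious and unbiased mechanisms (Edmonds et al., 2020; Nikolov & Tang, 2024). Replacing an estimator by its influence function is classical (Hampel, 1974). Determinants of triangular systems are a standard tool for analyzing greedy bases (DeVore et al., 2013).

## 3 PROBLEM SETUP AND PRELIMINARIES

**Tasks and records.** An *instance* consists of a feature distribution $\mathcal D$ on $\mathbb R^d$ and a nonzero task covariance $\Pi$, both known to the public stage. A private task draws $w\sim\mathcal N(0,\Pi)$ and a dataset $S$ of $n\ge2$ records

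$$y_i=\langle w,x_i\rangle+\epsilon_i,\qquad x_i\sim\mathcal D,\quad\epsilon_i\sim\mathcal N(0,1),$$

with all draws independent. We assume

$$\mathbb E[xx^\top]=I_d,\qquad q(x):=x^\top\Pi x\le\theta\quad\text{almost surely}.\tag{2}$$

The zero task mean, unit noise variance, and whitening are normalizations. A public mean predictor can be subtracted from the labels, and invertible linear maps preserve rank. We write $\|\cdot\|$ for Euclidean and spectral norms and $P_E$ for the projector onto $E$. The symbols $c,C$ denote positive absolute constants.

**Privacy.** We use replace-one adjacency. An algorithm satisfies $\mu$-Gaussian differential privacy ($\mu$-GDP) if its outputs on adjacent datasets are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. Every $f$-divergence between the outputs is then at most that between these Gaussians. If $\|g(x,y)\|\le1$ everywhere, the release

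$$T=\sum_{i=1}^n g(x_i,y_i)+\sigma Z,\qquad\sigma=2/\mu,\quad Z\sim\mathcal N(0,I),\tag{3}$$

is $\mu$-GDP, as is any function of it (Dong et al., 2022).

**Gain and retained fraction.** The *gain* of an estimate $\widehat w$ is its reduction in population squared loss relative to the zero-shot predictor:

$$\mathbb E\|w\|^2-\mathbb E\|\widehat w-w\|^2=2\mathbb E\langle\widehat w,w\rangle-\mathbb E\|\widehat w\|^2.$$

A frozen representation $U\in\mathbb R^{k\times d}$ permits the predictors $v^\top Ux$, so $\widehat w$ lies in its row space $E$. The head $v$ may be any private function of the records. Let $G(E)$ be the supremum of the gain over $\mu$-GDP algorithms with values in $E$, and set

$$G_k=\sup_{\dim E\le k}G(E),\qquad G=G(\mathbb R^d),\qquad\rho_k=\inf_{d,\mathcal D,\Pi}\frac{G_k}{G}.$$

The infimum is over instances satisfying (2), so $\rho_k$ depends only on $k,n,\mu,\theta$. Our bounds use

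$$K=n\mu(\mu+\sqrt\theta),\qquad\Delta_k=\frac{n\mu^2}{4k}+\frac{n^2\mu^2\theta}{4k^2},\qquad\gamma_k=\frac{(\mathbb E\|Z_k\|)^2}{k},$$

where $Z_k\sim\mathcal N(0,I_k)$. Thus $\gamma_1=2/\pi$, $\gamma_2=\pi/4$, and $\Delta_k\le1/4$ whenever $k\ge K$.

The bounds also contain a privacy constant $\kappa=\kappa(\mu)\ge1$, defined in Appendix B.1. For $\mu\le1$, it satisfies $\kappa\le\min\{4(e-1),\,1+C\mu\}$.

## 4 METHODOLOGY

### 4.1 Choosing the public representation

Starting from $E_0=\{0\}$, define the $L_1$ principal components of the update vector by

$$u_j\in\operatorname*{arg\,max}_{u\perp E_{j-1},\ \|u\|=1}\mathbb E|\langle u,a(x)\rangle|,\qquad E_j=E_{j-1}+\mathbb Ru_j.\tag{4}$$

The rank-$k$ representation $U_k$ has rows $u_1,\dots,u_k$. It does not depend on the sample size or privacy budget of the later task. Appendix A gives a randomized polynomial-time substitute for finitely supported features.

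For sharp constants, we score a subspace by

$$W(E)=\max_{\|B\|_F=1}\mathbb E\|BP_E\,a(x)\|,\tag{5}$$

where $B$ has $d$ columns and any number of rows. For a line, this is the objective in (4).

### 4.2 Private adaptation

Two rules, each making a single release (3), witness the usefulness of these subspaces.

The *sign rule* sets $h_j(x)=\operatorname{sgn}\langle u_j,a(x)\rangle$ and uses

$$g(x,y)=\operatorname{sgn}(y)\,(h_1(x),\dots,h_k(x))/\sqrt k.$$

It returns the head $M\Omega^{-1}T$, where $M=\mathbb E[U_kw\,T^\top]$ and $\Omega=\mathbb E[TT^\top]$ are public matrices.

The *normalized rule* takes a maximizer $B=BP_E$ in (5), uses $g=\operatorname{sgn}(y)Ba/\|Ba\|$, and returns the best public multiple of $B^\top T$. Throughout, $0/0=0$. Up to sign, this $g$ is the normalized squared-loss gradient at zero for the features $B\Pi x$.

At rank $k$, each rule reads only the label and $k$ linear features of a record.

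## 5 THEORETICAL ANALYSIS

### 5.1 The rank required for a constant fraction of the gain

**Theorem 1 ($L_1$ components).** *For every instance and every $k\le d$, the subspace in (4) satisfies*

$$G\le\Big[1+\frac\pi2\,\kappa\,(1+\theta)\big(1+\sqrt{\Delta_k}\big)^2\Big]\,G(E_k).\tag{6}$$

*In particular, $G(E_k)\ge G/50$ if $\mu,\theta\le1$ and $k\ge K$.*

The two terms in the bracket correspond to two ways of training the head. One projects a given private estimator onto $E_k$. The other is the sign rule, whose gain covers, up to the displayed factor, everything that the projection discards. Appendix B.3 proves the theorem.

**Theorem 2 (Worst-case retained fraction).** *For $\mu,\theta\le1$ and every $k\ge1$,*

$$\frac1{100}\min\Big\{1,\frac kK\Big\}\le\rho_k\le63\min\Big\{1,\frac kK\Big\}.$$

Each summand of $K$ has a separate cause. Below rank $n\mu^2$, sampling noise can exceed privacy noise. Below rank $n\mu\sqrt\theta$, the learner can exhaust the task variation in the subspace. Above both, further directions mainly compete for the same privacy budget.

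Theorems 1 and 2 also hold when privacy is defined by an order-two Rényi divergence of at most $\mu^2$, with $\kappa=4(e^{\mu^2}-1)/\mu^2$. The comparison therefore covers subsampled gradient methods certified by a Rényi accountant.

### 5.2 The exact constant under strong privacy

**Theorem 3 (Grothendieck ratio).** *For every instance and subspace $E$,*

$$\frac1{1+\Delta_1}\cdot\frac{n^2\mu^2}{2\pi}W(E)^2\le G(E)\le\kappa(1+\theta)\,\frac{n^2\mu^2}{2\pi}W(E)^2.\tag{7}$$

*Moreover,*

$$\frac{\gamma_k}{\kappa(1+\theta)(1+\Delta_1)}\le\rho_k\le\kappa(1+\theta)\gamma_k.\tag{8}$$

*Hence $\rho_k\to\gamma_k$ as $\theta\to0$ and $K\to0$.*

In this limit, maximizing $W(E)$ is the optimal public objective, and the normalized rule is optimal among all private algorithms, including the constant. A single public feature retains at least $2/\pi$ of the attainable gain, whatever the rank of $\Pi$. The proof is in Appendices B.3 and D.1.

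### 5.3 Retaining almost all of the gain

**Theorem 4 (Rate of convergence).** *For $\mu,\theta\le1$ and every $k\ge1$,*

$$c\min\Big\{1,\frac1k+\Delta_k\Big\}-C(\mu+\theta)\le1-\rho_k\le C\Big(\frac1k+\Delta_k+\mu+\theta+n^2\mu^2\theta^3\Big).$$

Consider the local scaling $\mu^2=\alpha/n$ and $\theta=\beta/n$, in which prior uncertainty, sampling noise, and privacy noise all matter. As $n\to\infty$, the worst-case lost fraction lies within absolute constant factors of

$$\min\Big\{1,\ \frac{1+\alpha}{k}+\frac{\alpha\beta}{k^2}\Big\}.$$

Appendix C proves the upper bound by converting an arbitrary private algorithm into one low-dimensional Gaussian release. Appendix D.1 proves the lower bound.

## 6 EXAMPLES

### 6.1 Spherical features

One family gives all the upper bounds on $\rho_k$. The *spherical instance* has $x$ uniform on the sphere of radius $\sqrt d$ and $\Pi=(\theta/d)I_d$. Without privacy, its posterior mean has isotropic covariance, so rank $k$ retains exactly $k/d$ of the gain.

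**Proposition 1 (Spherical instance).** *Put $A=n^2\mu^2\theta^2/(2\pi d^2)$. For $k\le d$,*

$$\frac A{G_k}\ge\frac{\gamma_d}{\kappa\gamma_k}+\frac{(n-1)\mu^2}{2\pi k}+\frac{n^2\mu^2\theta}{2\pi kd},\qquad\frac AG\le(1+\theta)(1+\Delta_d).$$

### 6.2 Moment and maximum-norm penalties

At the population level, public prediction loss and AvgSq depend only on second moments. Max depends additionally on the support of $\mathcal D$. This information is insufficient.

**Theorem 5 (Moments and support do not suffice).** *Consider a possibly randomized procedure that receives $\Pi$, $\mathbb E[xx^\top]$, and the support of $\mathcal D$. Suppose it returns a list $\mathcal L$ of $L$ subspaces, each of dimension at most $k$. In every dimension $d$, some instance satisfies*

$$\mathbb E\max_{E\in\mathcal L}G(E)\le16\kappa(1+\theta)^2(1+\Delta_1)\,\frac{Lk}{d}\;G_1.$$

The list can contain one minimizer for each penalty coefficient in a grid. The maximum allows perfect selection among them, followed by optimal private adaptation. As $d$ grows, the result is still negligible compared with the gain of one well-chosen feature. The task covariance can have distinct eigenvalues, so the failure is not caused by ties. Appendix D.2 gives the construction.

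### 6.3 The role of the assumptions

**Proposition 2 (Other privacy notions and task distributions).**

*(a) If $\mu$-GDP is replaced by $(\varepsilon,\delta)$-differential privacy with $0<\delta\le1$, the spherical instance has $G_k/G\le(1+\theta)kn/(\delta d)$.*

*(b) For $\mu=\theta=1$ and large $n$, a non-Gaussian task distribution satisfying (2) has $G_k/G\le Cke^{-n/100}$.*

Thus a fixed additive privacy slack rules out dimension-free multiplicative guarantees, and general task distributions can require exponential rank. Appendix D.3 proves both statements.

## 7 DISCUSSION AND LIMITATIONS

We measure gain because excess risk also counts task variation that no private learner can recover. The two criteria behave differently. Project a near-optimal private estimator onto the top $k$ eigenvectors of $\Pi$. Its approximation error is at most the best rank-$k$ excess risk, and so, up to arbitrarily small slack, is its estimation error. Ordinary principal components are therefore within a factor of two in excess risk, although they can lose almost all of the gain.

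The analysis assumes a common feature distribution and population-level public knowledge. We do not bound the public sample size. Theorem 1 certifies a subspace and makes no claim about a particular gradient-descent schedule. Below rank $K$, we determine the worst-case retained fraction but not the best subspace for each instance. We do not know whether the factor $1+\theta$ in (6) is necessary for strong signals, or whether the last three terms of the upper bound in Theorem 4 can be removed.

## 8 CONCLUSION

For Gaussian tasks, privacy justifies a low-dimensional representation even when no shared subspace exists. When $\mu,\theta\le1$, rank of order $n\mu(\mu+\sqrt\theta)$ is sufficient, and in the worst case necessary, to retain a constant fraction of the best private gain. First absolute moments of the update vector identify suitable directions, while second moments and maximum norms cannot.

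## A THE PUBLIC REPRESENTATION AND ITS COMPUTATION

The following is the inequality of Briët et al. (2010) in dual form.

**Lemma 1 (Gaussian rounding).** *Every subspace $E$ contains a subspace $E'$ of dimension at most $k$ with $W(E')^2\ge\gamma_kW(E)^2$.*

*Proof.* Assume $W(E)>0$. Let $B=BP_E$ attain (5), and let $W'$ be the largest value of $W(E')$, which exists by compactness. For a standard Gaussian matrix $R$ with $k$ rows, $\mathbb E_x\|RBa\|\le W'\|RB\|_F$. Averaging over $R$ gives $\sqrt{k\gamma_k}\,W(E)\le\sqrt k\,W'$. □

We also use the Wallis-type bounds

$$1-\frac1{2k}\le\gamma_k\le\frac{2k}{2k+1}.\tag{9}$$

To check them, put $m_k=\mathbb E\|Z_k\|$, so that $m_km_{k+1}=k$. This identity shows that $m_k^2/(k-1/2)$ decreases when $k$ increases by two. Its limit is one, which gives the lower bound. The upper bound follows from $m_k^2=k^2/m_{k+1}^2$.

**Properties of the components.** Let $b_j$ be the maximum in (4). Every unit $u\perp E_{j-1}$ satisfies $\langle u,\mathbb E[h_ja]\rangle\le b_j$, with equality at $u_j$. Together with Lemma 1, this gives

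$$|h_j|\le1,\qquad P_{E_{j-1}^\perp}\mathbb E[h_ja]=b_ju_j,\qquad b_j^2\ge\frac2\pi W(E_{j-1}^\perp)^2.\tag{10}$$

The proof of Theorem 1 uses only these properties.

**Computation.** Suppose $\mathcal D$ has finite support, and put $E=E_{j-1}^\perp$. If $W(E)=0$, any further directions will do. Otherwise solve (5), a concave maximization in $B^\top B$. Draw a standard Gaussian vector $z$ and set $h=\operatorname{sgn}\langle z,Ba\rangle$. By Cauchy–Schwarz,

$$\sqrt{2/\pi}\,W(E)=\mathbb E_z\langle B^\top z,\mathbb E_x[ha]\rangle\le\big(\mathbb E_z\|P_E\mathbb E_x[ha]\|^2\big)^{1/2}.$$

The squared norm on the right never exceeds $W(E)^2$. It is therefore at least $W(E)^2/2$ with probability at least $4/\pi-1$. Keep the best of repeated trials as $h_j$, and define $b_j,u_j$ by the middle identity in (10). With high probability, this yields (6) with $2$ in place of $\pi/2$. The gap between $2/\pi$ and $1/2$ also permits solving (5) approximately.

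## B BOUNDS ON PRIVATE GAIN

### B.1 The influence of one record

The output distributions of a GDP algorithm are mutually absolutely continuous, so we work with their densities. Let $\kappa$ be the smallest number at least one such that

$$\int\frac{(p_1-p_2)^2}{p_0}\le\kappa\mu^2\tag{11}$$

whenever $p_0,p_1,p_2$ are output densities of a $\mu$-GDP algorithm on three datasets that agree outside one position. By convexity, (11) also holds when $p_0$ is a mixture of such densities.

**Lemma 2 (Privacy constant).** *We have $\kappa\le4(e^{\mu^2}-1)/\mu^2$. For $\mu\le1$, also $\kappa\le1+C\mu$.*

*Proof.* The $\chi^2$-divergences of $p_1$ and $p_2$ from $p_0$ are at most $e^{\mu^2}-1$. The triangle inequality in $L_2(p_0)$ proves the first bound.

For the second, write $X=p_1/p_2$ and $Y=p_2/p_0$, and take expectations under $p_2$. The integral equals

$$\mathbb E[(X-1)^2Y]\le\mathbb E(X-1)^2+\sqrt{\mathbb E(X-1)^4\;\mathbb E(Y-1)^2}.$$

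Comparison with the Gaussian pair gives $\mathbb E(X-1)^2\le e^{\mu^2}-1$, $\mathbb E(X-1)^4\le C\mu^4$, and $\mathbb EY^2=\int p_2^3/p_0^2\le e^{3\mu^2}$. Since $\mathbb EY\ge1$, we have $\mathbb E(Y-1)^2\le e^{3\mu^2}-1$. The total is at most $\mu^2+C\mu^3$. □

The first bound uses only order-two Rényi privacy. That notion is also satisfied by (3) and preserved by mixtures and post-processing, which justifies the extension in Section 5.1.

**Lemma 3 (Influence decomposition).** *For every $\mu$-GDP algorithm with values in $E$, there are a number $\Gamma$ at least as large as its gain, a matrix $V\succeq0$ with range in $E$, and a function $u(x,\epsilon)$, odd in $\epsilon$ and of norm at most one, with the following property. Set*

$$B=\frac{\sqrt\kappa\,\mu}{2}V^{1/2},\qquad\psi=Bu,\qquad J=n\,\mathbb E[\epsilon\,\psi(x,\epsilon)\,x^\top].$$

*Then*

$$\Gamma=\operatorname{Tr}(J\Pi),\qquad\Gamma\ge\operatorname{Tr}V+(n-1)\mathbb E\|\psi\|^2+\mathbb E\|Jw\|^2.\tag{12}$$

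*Proof.* Randomly permute the records before running the algorithm. This preserves privacy and gain. Let $o$ be the output, $f=P_E\mathbb E[w\mid o]$, and $\Gamma=\mathbb E\|f\|^2=\mathbb E\langle f,w\rangle$. The estimate $f$ has gain $\Gamma$ and is the best $E$-valued function of $o$.

Write $\zeta_i=(x_i,\epsilon_i)$, let $\mathcal F$ be generated by $w,\zeta_2,\dots,\zeta_n$, and set $V=\mathbb E\operatorname{Cov}(f\mid\mathcal F)$. Given $\mathcal F$, let $p_\zeta$ be the output density when $\zeta_1=\zeta$. Its average $\bar p$ over $\zeta$ is the conditional density of $o$. For fixed $\zeta=(x,\epsilon)$, define

$$D_\zeta=\frac{p_{x,\epsilon}(o)-p_{x,-\epsilon}(o)}{2\bar p(o)},\qquad\psi(\zeta)=\mathbb E[fD_\zeta].$$

Thus $\psi$ is the part of $\mathbb E[f\mid\zeta_1=\zeta]$ that is odd in $\epsilon$. By symmetry, the same is true for every record.

We have $\mathbb E[D_\zeta\mid\mathcal F]=0$, and (11) gives $\mathbb ED_\zeta^2\le\kappa\mu^2/4$. Cauchy–Schwarz yields $|\langle b,\psi(\zeta)\rangle|\le\|Bb\|$ for every vector $b$. Hence $\psi=Bu$, where $u=B^+\psi$ is odd and $\|u\|\le1$. Here $B^+$ is the pseudoinverse.

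Conditional on the features, the centered Gaussian vector $w-\Pi\sum_i\epsilon_ix_i$ is uncorrelated with every label. It is therefore independent of the labels, and

$$\mathbb E[w\mid S]=\mathbb E\Big[\Pi\sum_i\epsilon_ix_i\ \Big|\ S\Big].\tag{13}$$

It follows that $\mathbb E[fw^\top]=\sum_i\mathbb E[\epsilon_ifx_i^\top]\Pi=J\Pi$. Taking traces proves the identity in (12).

Finally, $\Gamma=\operatorname{Tr}V+\mathbb E\|\mathbb E[f\mid\mathcal F]\|^2$. The $L_2$ projection of $\mathbb E[f\mid\mathcal F]$ onto linear functions of $w$ is $Jw$. For each $i\ge2$, its projection onto functions of $\zeta_i$ that are odd in $\epsilon_i$ is $\psi(\zeta_i)$. These spaces are mutually orthogonal, so Bessel's inequality completes the proof. □

### B.2 Second moments of an additive release

The records are dependent once $w$ is averaged out. The next lemma controls this dependence.

**Lemma 4 (Shared-task covariance).** *Let $g(x,y)$ be bounded and odd in $y$, and put $g_i=g(x_i,y_i)$ and $\Phi=\mathbb E[gg^\top]$. There is a matrix $N\succeq0$ with $\operatorname{Tr}N\le\theta$ such that*

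$$\mathbb E\Big[\Big(\sum_ig_i\Big)\Big(\sum_ig_i\Big)^{\!\top}\Big]=\Phi^{1/2}\big(nI+n(n-1)N\big)\Phi^{1/2}.$$

*If $\|g\|\le1$, then $\mathbb E\|\sum_ig_i\|^2\le n+n^2\theta\|\Phi\|$.*

*Proof.* The left side is $n\Phi+n(n-1)\mathbb E[\bar g_w\bar g_w^\top]$, where $\bar g_w=\mathbb E[g\mid w]$. Let $\nu$ be the marginal law of one record, and let $\Lambda_w$ be the density of its conditional law relative to $\nu$. Oddness gives $\int g\,d\nu=0$, so $\bar g_w=\int g(\Lambda_w-1)\,d\nu$. By Bessel's inequality, $\bar g_w=\Phi^{1/2}z_w$ with $\|z_w\|^2\le\int(\Lambda_w-1)^2d\nu$.

Let $\varphi_s$ be the density of $\mathcal N(0,s)$. For fixed $x$, the signal $t=\langle w,x\rangle$ is $\mathcal N(0,q)$, and

$$\mathbb E_t\int\frac{\varphi_1(y-t)^2}{\varphi_{1+q}(y)}\,dy=\frac1{2\sqrt\pi}\int\frac{\varphi_{q+1/2}(y)}{\varphi_{1+q}(y)}\,dy=1+q.$$

Thus $N=\mathbb E[z_wz_w^\top]$ has trace at most $\mathbb Eq(x)\le\theta$. The last claim follows by taking traces. □

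### B.3 Guarantees for the public representation

**Proof of (7).** In Lemma 3, $B=BP_E$ and $\|B\|_F^2\le\kappa\mu^2\Gamma/4$. Therefore

$$\Gamma=n\,\mathbb E[\epsilon\langle u,B\Pi x\rangle]\le n\sqrt{\frac2\pi}\,\mathbb E\|B\Pi x\|\le n\sqrt{\frac{2(1+\theta)}\pi}\,\|B\|_F\,W(E).$$

Squaring and cancelling $\Gamma$ gives the upper bound.

For the normalized rule, (1) gives $\mathbb E\langle B^\top T,w\rangle=n\sqrt{2/\pi}\,W(E)$. Since $\|B\|\le\|B\|_F=1$, Lemma 4 gives

$$\mathbb E\|B^\top T\|^2\le\sigma^2+n+n^2\theta=\sigma^2(1+\Delta_1).$$

The best multiple of an estimate $F$ has gain $(\mathbb E\langle F,w\rangle)^2/\mathbb E\|F\|^2$. This proves the lower bound. □

Combining (7) with Lemma 1 proves the lower bound in (8).

**Proof of Theorem 1.** The sign rule has gain $\operatorname{Tr}(M\Omega^{-1}M^\top)$. By (1),

$$M_{\ell j}=n\sqrt{\frac2{\pi k}}\,\langle u_\ell,\mathbb E[h_ja]\rangle.$$

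By (10), this matrix is triangular with diagonal entries $n\sqrt{2/(\pi k)}\,b_j$. Since $W$ is monotone under inclusion, every $b_j^2\ge(2/\pi)W(E_k^\perp)^2$. Hence

$$|\det M|^{2/k}\ge\frac{2n^2}{\pi k}\cdot\frac2\pi W(E_k^\perp)^2.$$

Lemma 4 gives $\Omega=\sigma^2I+Y^\top Y$, where $Y=(nI+n(n-1)N)^{1/2}\Phi^{1/2}$. The nuclear norm of a product is at most the product of the Frobenius norms. Since $\operatorname{Tr}\Phi\le1$, the singular values of $Y$ satisfy

$$\frac1k\sum_js_j\le\frac{\sqrt{nk+n^2\theta}}k=\sigma\sqrt{\Delta_k}.$$

The arithmetic–geometric mean inequality now gives

$$(\det\Omega)^{1/k}\le\prod_j(\sigma+s_j)^{2/k}\le\sigma^2\big(1+\sqrt{\Delta_k}\big)^2.$$

Applying the same inequality to the eigenvalues of $M\Omega^{-1}M^\top$ yields

$$G(E_k)\ge k\,\frac{|\det M|^{2/k}}{(\det\Omega)^{1/k}}\ge\frac{2/\pi}{(1+\sqrt{\Delta_k})^2}\cdot\frac{n^2\mu^2}{2\pi}W(E_k^\perp)^2.$$

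By (7), $G(E_k^\perp)\le\frac\pi2\kappa(1+\theta)(1+\sqrt{\Delta_k})^2G(E_k)$. Gain adds over orthogonal projections, and projection preserves privacy. Thus $G\le G(E_k)+G(E_k^\perp)$, which proves (6).

For $\mu,\theta\le1$ and $k\ge K$, the bracket is at most $1+9\pi(e-1)<50$. □

**Lower bound in Theorem 2.** If $k\ge K$, use Theorem 1, or $G_k=G$ when $k>d$. Otherwise put $m=\lceil K\rceil\le2K$. The gain of a posterior mean projected onto a subspace of dimension at most $m$ is the trace of its second moment. Keeping its top $k$ eigendirections retains at least $k/m$ of that trace. Therefore $G_k\ge(k/m)G_m\ge kG/(100K)$. □

## C COMPRESSING AN ARBITRARY PRIVATE ALGORITHM

We prove the upper bound in Theorem 4. We may assume $3\le k<d$, since the remaining cases are trivial after increasing $C$. Fix an algorithm and apply Lemma 3 with $E=\mathbb R^d$.

### C.1 Replacement by an additive release

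Let $\tilde y=y/\sqrt{1+q(x)}$. The pair $(x,\tilde y)$ has the same marginal law as $(x,\epsilon)$. Define

$$\tilde B=\sqrt{1+\theta}\,B,\qquad\tilde u(x,y)=\sqrt{\frac{1+q(x)}{1+\theta}}\;u(x,\tilde y),\qquad F=\tilde B\sum_i\tilde u(x_i,y_i).$$

Set $\tilde u=0$ when $q(x)>\theta$, so that $\|\tilde u\|\le1$ on every record. Since $\mathbb E[w\mid x,y]=a(x)\tilde y$,

$$\mathbb E\langle F,w\rangle=\operatorname{Tr}(J\Pi)=\Gamma.\tag{14}$$

Expand $\psi(x,\epsilon)=\sum_{j\text{ odd}}\psi_j(x)H_j(\epsilon)$ in orthonormal Hermite polynomials. Given $x_1,x_2$, the variables $\tilde y_1,\tilde y_2$ are jointly Gaussian with unit variances and correlation

$$\varrho=\frac{x_1^\top\Pi x_2}{\sqrt{(1+q(x_1))(1+q(x_2))}},\qquad|\varrho|\le|x_1^\top\Pi x_2|\le\theta.$$

The identity $\mathbb E[H_j(\tilde y_1)H_\ell(\tilde y_2)\mid x_1,x_2]=\varrho^j\mathbf 1\{j=\ell\}$ shows that two distinct summands of $F$ have expected inner product

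$$\sum_{j\text{ odd}}\mathbb E\big[x_1^\top\Pi x_2\;\varrho^{j-1}\langle\psi_j(x_1),\psi_j(x_2)\rangle\big].$$

The first term equals $\mathbb E\|Jw\|^2/n^2$. The others sum to at most $\theta^3\mathbb E\|\psi\|^2$. Consequently,

$$\mathbb E\|F\|^2\le\mathbb E\|Jw\|^2+\big(n(1+\theta)+n^2\theta^3\big)\mathbb E\|\psi\|^2.$$

Write $s=\|\tilde B\|_F^2$. Then $\sigma^2s=\kappa(1+\theta)\operatorname{Tr}V$ and $\mathbb E\|\psi\|^2\le s\le C\mu^2\Gamma$. Using (12) and Lemma 2,

$$\mathbb E\|F\|^2+\sigma^2s\le\big[1+C(\mu+\theta+n^2\mu^2\theta^3)\big]\Gamma.\tag{15}$$

### C.2 Reduction to one subspace

Put $r=\lfloor k/3\rfloor$. Let $\mathcal H$ be spanned by the top $r$ eigenvectors of $\tilde B$ and the top $r$ eigenvectors of $\mathbb E[\tilde u\tilde u^\top]$. Set $Q=I-P_{\mathcal H}$, $z=Q\tilde u$, and $\Psi=\mathbb E[zz^\top]$. Then

$$\|\tilde BQ\|^2\le s/r,\qquad\|\Psi\|\le1/r,\qquad\operatorname{Tr}\Psi\le1.\tag{16}$$

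Draw a public standard Gaussian matrix $R\in\mathbb R^{r\times d}$ and define $g_R=\|z\|Rz/\|Rz\|$. The vector $(P_{\mathcal H}\tilde u,g_R)\in\mathcal H\times\mathbb R^r$ has norm at most one. Release its sum through (3), obtaining $(T_1,T_2)$, and return

$$\tilde BT_1+(r\gamma_r)^{-1/2}\,\tilde BQR^\top T_2.$$

For each $R$, this algorithm is $\mu$-GDP and takes values in a fixed subspace of dimension at most $3r\le k$.

Let $F_R$ be its output with the privacy noise removed. Rotational invariance gives $\mathbb E_R[R^\top g_R]=\sqrt{r\gamma_r}\,z$, so $\mathbb E_RF_R=F$. The decoded noise has mean squared norm at most $\sigma^2s/\gamma_r\le\sigma^2s(1+1/r)$, by (9). By (14), the gain averaged over $R$ is at least

$$2\Gamma-\mathbb E\|F\|^2-\sigma^2s(1+1/r)-\mathbb E\|F_R-F\|^2.\tag{17}$$

It remains to bound the last term. Put $\Phi_R=\mathbb E[g_Rg_R^\top\mid R]$. Bounding a variance by a second moment and applying Lemma 4 gives

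$$\mathbb E\|F_R-F\|^2\le\frac1{r\gamma_r}\,\mathbb E_R\Big[\|\tilde BQR^\top\|^2\big(n+n^2\theta\|\Phi_R\|\big)\Big].\tag{18}$$

For a fixed matrix $X$, the Chevet–Gordon inequality states that $\mathbb E\|RX\|\le\|X\|_F+\sqrt r\,\|X\|$ (Gordon, 1985). The map $R\mapsto\|RX\|$ is $\|X\|$-Lipschitz, so Gaussian concentration gives the same bound for its $L_4$ norm, up to a constant. By (16),

$$\mathbb E\|\tilde BQR^\top\|^4\le Cs^2,\qquad\mathbb E\|R\Psi^{1/2}\|^4\le C.$$

Let $p_R=\Pr[\|Rz\|^2<r\|z\|^2/4\mid R]$. Splitting according to this event gives

$$\Phi_R\preceq\frac4rR\Psi R^\top+p_RI.$$

Also $\mathbb Ep_R^2\le\mathbb Ep_R\le\Pr[\chi_r^2<r/4]\le e^{-cr}$. Hence $\mathbb E\|\Phi_R\|^2\le C/r^2$. Cauchy–Schwarz in (18) now yields

$$\mathbb E\|F_R-F\|^2\le Cs\Big(\frac nr+\frac{n^2\theta}{r^2}\Big)\le C\Delta_k\Gamma.$$

Substitute this and (15) into (17). Some fixed $R$ achieves at least the average, so

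$$G_k\ge\Big[1-C\Big(\frac1k+\Delta_k+\mu+\theta+n^2\mu^2\theta^3\Big)\Big]\Gamma.$$

If the bracket is negative, the claimed bound is trivial. Otherwise, take the supremum over algorithms. □

## D PROOFS FOR THE EXAMPLES

### D.1 The spherical instance and tightness

**Proof of Proposition 1.** Write $\lambda=\theta/d$ and apply Lemma 3 with $\dim E\le k$. Then

$$\Gamma=n\lambda\,\mathbb E[\epsilon\langle\psi,x\rangle]=\lambda\operatorname{Tr}J.$$

The quantity $\mathbb E\|Bx\|$ is concave and symmetric in the $k$ possibly nonzero squared singular values of $B$. At fixed Frobenius norm, it is largest when they are equal. This gives $\mathbb E\|Bx\|\le\|B\|_F\sqrt{\gamma_k/\gamma_d}$. We obtain three bounds:

$$\Gamma^2\le\kappa A\frac{\gamma_k}{\gamma_d}\operatorname{Tr}V,\qquad\Gamma^2\le n^2\lambda^2k\,\mathbb E\|\psi\|^2,\qquad\Gamma^2\le\lambda k\,\mathbb E\|Jw\|^2.$$

The first uses $|\langle\psi,x\rangle|\le\|Bx\|$. The second uses Cauchy–Schwarz and $\mathbb E\|P_Ex\|^2\le k$. The third uses $(\operatorname{Tr}J)^2\le k\|J\|_F^2$. Insert them into the inequality in (12) and multiply by $A/\Gamma^2$ to obtain the bound on $G_k$.

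For $G$, use (3) with $g=\operatorname{sgn}(y)x/\|x\|$, for which $\Phi=I/d$. By (1) and Lemma 4,

$$\mathbb E\langle T,w\rangle=n\lambda\sqrt{\frac{2d}{\pi(1+\theta)}},\qquad\mathbb E\|T\|^2\le\sigma^2d+n+\frac{n^2\theta}d=\sigma^2d(1+\Delta_d).$$

The best multiple of $T$ has gain at least $A/((1+\theta)(1+\Delta_d))$. □

**Upper bound in Theorem 2.** Only $k<K$ needs proof. Take $d=\lceil K\rceil\le2K$. Then $A/G\le5/2$. Using $n-1\ge n/2$ and $n\mu^2\le K$,

$$\frac A{G_k}\ge\frac{(n\mu^2)^2+(n\mu\sqrt\theta)^2}{4\pi kK}\ge\frac K{8\pi k}.$$

Thus $G_k/G\le20\pi k/K\le63k/K$. □

**Upper bound in (8).** Let $d\to\infty$ in Proposition 1, so that $\gamma_d\to1$ and $\Delta_d\to0$. □

**Lower bound in Theorem 4.** Take $d=4k$. By (9), $\gamma_{4k}/\gamma_k\ge1+1/(4k)$. Since $n\ge2$, the last two terms in the bound on $A/G_k$ sum to at least $\frac54\Delta_{4k}$. Therefore

$$\rho_k\le\kappa(1+\theta)\,\frac{1+\Delta_{4k}}{1+\frac1{4k}+\frac54\Delta_{4k}}.$$

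Now use $\Delta_{4k}\ge\Delta_k/16$ and $\kappa(1+\theta)\le1+C(\mu+\theta)$. □

### D.2 Identical moments and support

**Proof of Theorem 5.** Put $X=4d$ and $\lambda=\theta/X^2$. Fix any diagonal $\Pi$ with entries in $[\lambda/2,\lambda]$. For $j\in\{1,\dots,d\}$, define a symmetric distribution $\mathcal D_j$ as follows. Set $p_j=1/2$ and $p_\ell=X^{-2}$ for $\ell\ne j$. Give total mass $p_\ell$ to $\{\pm e_\ell\}$ and total mass $(1-p_\ell)/X^2$ to $\{\pm Xe_\ell\}$. These masses sum to less than one. Place the remainder at zero.

Every $\mathcal D_j$ satisfies (2), and all have the same support. The procedure's list therefore has the same distribution for every $j$. Under $\mathcal D_j$, any $B$ with $\|B\|_F=1$ satisfies

$$\mathbb E\|BP_Ea\|\le\lambda\Big(\frac12\|P_Ee_j\|+\frac2X\sum_\ell\|BP_Ee_\ell\|\Big)\le\frac\lambda2\big(\|P_Ee_j\|+d^{-1/2}\big).$$

For $\dim E\le k$, the average of $W(E)^2$ over $j$ is thus at most $\lambda^2k/d$. Some $j$ consequently has

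$$\mathbb E\max_{E\in\mathcal L}W(E)^2\le\lambda^2Lk/d.$$

On that instance, the mass at $\pm e_j$ gives $W(\mathbb Re_j)^2\ge\lambda^2/(16(1+\theta))$. Apply the upper bound in (7) to the list and the lower bound to $\mathbb Re_j$. □

### D.3 Other privacy notions and task distributions

**Proof of Proposition 2.** For (a), write $\lambda=\theta/d$. By (13), the covariance of the non-private posterior mean is at most $n\lambda^2I$. Hence $G_k\le kn\lambda^2$. Releasing $\mathbb E[w\mid x_1,y_1]$ with probability $\delta$, and zero otherwise, is $(0,\delta)$-private. Its gain is $\delta\lambda^2d/(1+\theta)$.

For (b), take $d=\lfloor e^{n/100}\rfloor$, $x$ uniform on $\{\pm1\}^d$, and $w$ uniform on $\{\pm e_1,\dots,\pm e_d\}$. Then $\Pi=I/d$, so (2) holds with $\theta=1$ and $G_k\le k/d$.

Select a signed coordinate vector $v$ with probability proportional to $e^{s(v)/8}$, where $s(v)=\sum_i\operatorname{sgn}(y_i)\langle v,x_i\rangle$. The score has sensitivity two, so this exponential mechanism is $(1/2,0)$-private (McSherry & Talwar, 2007). It is also $1$-GDP. Indeed, its testing curve lies above the polygon through $(0,1)$, $(t,t)$, and $(1,0)$, where $t=(1+e^{1/2})^{-1}>0.37$. The convex Gaussian curve has the same endpoints and crosses the diagonal below $0.31$.

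Given $w$, the correct score has mean greater than $0.68n$, and every other score has mean at most zero. By Hoeffding's inequality, the correct score exceeds $0.6n$ and all others are below $0.2n$, except with probability $e^{-cn}+2de^{-n/50}$. On this event, the mechanism errs with probability at most $2de^{-n/20}$. Thus $G\to1$, which proves the claim. □
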